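\documentclass[12pt, reqno]{amsart}
\usepackage[margin=1in]{geometry}
\usepackage{amssymb,amsmath,amsthm,hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem*{remark}{Remark}
\newcommand{\de}{\delta}
\newcommand{\eps}{\varepsilon}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\one}{\mathbf 1}
\newcommand{\sgn}{\operatorname{sgn}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}
\title[]{A (conditionally) tight bound for computing the halfspace depth of a point in a convex polytope to high precision}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The halfspace depth of a point in a convex body is the least fraction of the volume that a hyperplane through the point can cut off. Gupta and Narayanan computed it exactly for convex polygons, and noted that their method becomes much more expensive in higher dimensions. We ask how much of this expense is unavoidable for a polytope given by $n$ rational halfspaces in a fixed dimension $d\geq 3$.

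Let $\kappa_d=(d-1)\lfloor d/2\rfloor$. Assuming the Strong Exponential Time Hypothesis, we show that the depth cannot be computed in total time $O(n^{\kappa_d-\gamma})$ for any $\gamma>0$, even if an error of $n^{-15d^2}$ is allowed. The exponent is sharp: we give a deterministic algorithm that achieves error $\eps$ in time $n^{\kappa_d}$, up to a factor polynomial in $\log(n/\eps)$ and the bit length of the coefficients.

The lower bound rests on an unconditional construction of polytopes with few facets whose cap volumes follow a prescribed sparse trigonometric polynomial of very high degree. It also gives a polytope with at most $n$ facets in which one point is the centroid of $\Omega(n^{\kappa_d})$ hyperplane sections, each a separate local minimizer of the cap volume.
\end{abstract}
\maketitle

\section{Introduction}

\subsection{Depth queries in convex bodies}
Let $K\subset\R^d$ be an open convex body with volume $|K|$. The \emph{halfspace depth} of $q\in\R^d$ in $K$ is
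\[
D_K(q)=\min_{\|u\|=1}\frac{|\{x\in K:\ip{u}{x-q}\geq0\}|}{|K|},
\]
and $K_\de=\{q:D_K(q)\geq\de\}$ is the \emph{$\de$-depth-trimmed region} of $K$. For $\eps\in(0,1/3)$, the \emph{$\eps$-approximate depth query} ($\eps$-ADQ) of Gupta and Narayanan \cite{GN} must return $\eps$ if $D_K(q)\leq\eps$, and a number between $(1-\eps)D_K(q)$ and $(1-\eps)^{-1}D_K(q)$ otherwise. They prove that it can be answered in time $O(\eps^{-2}\ln^2(1/\eps))$ by a data structure of size $O(\eps^{-(5d+1)/2})$. The cost of building this structure is left aside.

They also give an exact algorithm for convex $n$-gons, which takes $O(n^3)$ time. They remark that its extension to higher dimensions is far slower, and offer this as a reason for accepting errors. The remark concerns one method. It leaves open whether some other method computes the depth quickly, either exactly or at a cost polynomial in $\log(1/\eps)$.

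\subsection{The cost of computing depth in a polytope}
In this paper, a \emph{polytope} is a nonempty bounded intersection of $n$ open halfspaces of $\R^d$, where $d$ is fixed. The input numbers are rationals of at most $L$ bits. Running times count bit operations on a random access machine and include all preprocessing.

Membership in such a polytope is decided by $n$ linear tests, and the polytope has $O(n^{\lfloor d/2\rfloor})$ faces \cite{Mc}. The depth of a point with respect to $n$ data points can be found with $O(n^{d-1}\log n)$ arithmetic operations \cite{RS}; see \cite{MOP} for conditional lower bounds on a closely related problem for point sets. All these exponents are at most linear in $d$.

For the depth in a polytope, the closest work is by Brandenburg, De Loera, and Meroni \cite[Theorem~1.3(iv)]{BDM1}; see also \cite{BDM2}. They divide the hyperplanes through a point into chambers on which the cap volume is a rational function, and obtain a polynomial-time algorithm in each fixed dimension. The hardness results in \cite{BDM1} require the dimension to be part of the input. We are not aware of a published superlinear lower bound in fixed dimension.

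Our main result is a conditional lower bound whose exponent is quadratic in $d$. Set
\[
\kappa_d=(d-1)\lfloor d/2\rfloor,
\]
so that $\kappa_d=2,6,8,15$ for $d=3,4,5,6$. The Strong Exponential Time Hypothesis (SETH) \cite{IP} asserts that, for each $\gamma>0$, there is an $r$ such that satisfiability of $r$-CNF formulas in $N$ variables cannot be decided in time $O(2^{(1-\gamma)N})$.

\begin{theorem}\label{T:lower}
Assume SETH, and fix $d\geq3$ and $\gamma>0$. Neither of the following problems can be solved in time $O(n^{\kappa_d-\gamma})$ for polytopes $K\subset\R^d$ given by $n$ halfspaces, even if $L=O(\log n)$ and $q$ is the origin.
\begin{itemize}
\item[$(a)$] Answer the $\eps$-ADQ for $K$ at $q$, where $\eps=n^{-15d^2}$.
\item[$(b)$] Given $\de$, decide whether $q\in K_\de$.
\end{itemize}
\end{theorem}

The exponent in $(a)$ cannot be raised in any dimension.

\begin{theorem}\label{T:upper}
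Fix $d\geq2$. Given a polytope $K\subset\R^d$ as the intersection of $n$ halfspaces, a point $q$, and $\eps\in(0,1/3)$, a deterministic algorithm answers the $\eps$-ADQ for $K$ at $q$ in time
\[
n^{\kappa_d}\left(L+\log\frac n\eps\right)^{O(1)}.
\]
The implied constant depends only on $d$.
\end{theorem}

Thus, under SETH, $\kappa_d$ is the optimal exponent of $n$ among algorithms that depend polynomially on $L$ and $\log(1/\eps)$. Since $\kappa_d\geq2d^2/9$, Theorem~\ref{T:lower} also excludes a running time of $n^{\kappa_d/2}\eps^{-1/140}L^{O(1)}$ for every $d\geq3$. So a polynomial dependence on $1/\eps$, as in \cite{GN}, can be avoided only by spending $n^{\Omega(d^2)}$ time.

Two limitations should be noted. For the exact problem $(b)$, the chamber method takes time $n^{O(d^2)}L^{O(1)}$ (see the appendix), so we determine that exponent only up to an absolute constant factor. Also, Theorem~\ref{T:lower} bounds the sum of the preprocessing and query times. It does not restrict data structures whose preprocessing is free.

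\subsection{Counting barycentric sections}
The planar algorithm in \cite{GN} works through the chords whose midpoint is $q$. In higher dimensions, the corresponding objects are the \emph{barycentric sections}: hyperplane sections of $K$ whose centroid is $q$. The question of how few of them can pass through the deepest point is studied in \cite{PTW,JZ}. For an algorithm, what matters is how many there can be. The next result needs no complexity assumption.

\begin{theorem}\label{T:count}
Fix $d\geq3$. For all large $n$, there exist a polytope $K\subset\R^d$ with at most $n$ facets, a number $\de$, and $\Omega(n^{\kappa_d})$ unit vectors $u$ for which the origin is the centroid of $K\cap u^\perp$, such that these vectors lie in distinct connected components of
\[
\big\{u:\|u\|=1,\ |\{x\in K:\ip ux\geq0\}|\leq\de\,|K|\big\}.
\]
\end{theorem}

\subsection{Our techniques and the role of products of polygons}
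Every hyperplane through the center of a symmetric body bisects it. After a small asymmetric perturbation, the cap volumes are therefore governed by the perturbation alone. Jiao and Zhu \cite{JZ} use perturbations of the ball to prescribe the cap volumes of a smooth body. Our difficulty is to prescribe them while spending very few facets.

We begin with a symmetric polytope that has some long and very thin facets, and we bend each of these slightly. A bent facet contributes, approximately, a function of the height at which the hyperplane crosses it. Bending along $b$ creases would ordinarily produce about $b$ oscillations. However, if the facet is a product of polygons with about $b$ sides each, its contribution is a convolution, and each vertex of the product creates a translated copy of the pattern of creases. We place the vertices according to the digits of a base-$b$ expansion. The copies then join into one periodic wave with $b^{\lfloor d/2\rfloor}$ oscillations.

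Adding such waves in different directions realizes any sparse trigonometric polynomial in $d-1$ variables whose degree is of order $b^{\lfloor d/2\rfloor}$; see Theorem~\ref{T:real}. Such a polynomial can encode a search through about $b^{\kappa_d}$ truth assignments. For this last step, we use Plaisted's idea \cite{Pl} of representing truth values by residues modulo distinct primes.

The algorithm refines the chambers of \cite{BDM1} until, on each cell that matters, the cap volume is close to a polynomial of low degree. This avoids optimizing rational functions whose degree is a power of $n$.

\subsection{Organization of the paper}
Section~\ref{S:prelim} fixes notation and records some standard tools. In Section~\ref{S:lower}, we state the realization theorem and deduce Theorems~\ref{T:lower} and~\ref{T:count} from it. The polytopes are constructed in Section~\ref{S:real}, and Theorem~\ref{T:upper} is proved in Section~\ref{S:upper}. The appendix contains the proofs for Section~\ref{S:prelim} and a remark on the exact problem.

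\section{Mathematical preparation}\label{S:prelim}
We write $o$ for the origin and $\mathbb B(x,r)$ for an open Euclidean ball. Implied constants may depend on $d$, except in exponents written as $O(d)$ or $O(d^2)$. The following notation is used throughout.
\begin{itemize}
\item $k=\lfloor d/2\rfloor$, so that $\kappa_d=(d-1)k$.
\item Points of $\R^d$ are written as $x=(y,x_d)$ with $y\in\R^{d-1}$. For $a\in\R^{d-1}$,
\[V_K(a)=|\{x\in K:x_d\geq\ip ay\}|/|K|.\]
\item $[t]$ is the unit point mass at $t\in\R$, and $*$ is convolution.
\item A \emph{trigonometric polynomial with $m$ terms} is a function
\begin{equation}\label{E:trig}
f(a)=\sum_{i=1}^m\alpha_i\cos2\pi(\ip{\xi_i}a+\vartheta_i),\qquad |\alpha_i|\leq1,\quad \xi_i\in\Z^{d-1}\setminus\{o\}.
\end{equation}
The $\xi_i$ need not be distinct. The \emph{degree} of $f$ is $\deg f=\max_i\|\xi_i\|_1$. Since $f$ is $\Z^{d-1}$-periodic with mean zero, $\min f\leq0$.
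\end{itemize}

\begin{lemma}\label{L:V}
Let $K$ be an open convex body containing $o$. Then
\[\tfrac12-D_K(o)=\sup_a\left|\tfrac12-V_K(a)\right|.\]
If $a$ is a local minimizer of $V_K$, then $o$ is the centroid of $K\cap\{x_d=\ip ay\}$.
\end{lemma}

\begin{lemma}\label{L:tri}
The closure of a polytope $K$ given by $n$ halfspaces can be triangulated into $O(n^k)$ simplices, without new vertices, in time $n^\nu(L+\log n)^{O(1)}$. Here $\nu=1$ for $d\leq3$, and $\nu=d+1$ for $d\geq4$. The volume $|K|$ can be computed with relative error $2^{-\ell}$ in time $n^\nu(L+\ell+\log n)^{O(1)}$.
\end{lemma}

Note that $\nu\leq\kappa_d-1$ for all $d\geq3$. We also need a decision procedure for polynomial inequalities, and a supply of well-separated rational directions.

\begin{lemma}[\cite{Re}]\label{L:Re}
Whether a system of $s$ strict or weak polynomial inequalities in $d$ variables, of degree at most $E\geq2$ and with $B$-bit integer coefficients, has a real solution can be decided in time $(sE)^{O(d)}B^{O(1)}$.
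\end{lemma}

\begin{lemma}\label{L:dir}
Let $d\geq3$, let $M$ be a sufficiently large integer, and let $\xi_1,\dots,\xi_{m'}\in\Z^{d-1}$ satisfy $1\leq\|\xi_i\|\leq M/2$, where $m'\leq2M$. In time $(m'\log M)^{O(1)}$, one can find unit vectors $z_i\in\R^{d-1}$, numbers $\omega_i\in[1,M]$, and matrices $O_i$, all rational with $O(\log M)$ bits, such that
\begin{itemize}
\item[$(a)$] $\|\omega_iz_i-\xi_i\|\leq M^{-2}$;
\item[$(b)$] any two of the $2m'$ vectors $\pm z_i$ are at least $M^{-5}$ apart;
\item[$(c)$] the rows of $O_i$ form an orthonormal basis of $z_i^\perp$.
\end{itemize}
\end{lemma}

\section{Lower bounds for computing the depth}\label{S:lower}
Both lower bounds come from the following theorem. Its main feature is that the degree of $f$ may be of order $b^k$, while the number of halfspaces is linear in $b$.

\begin{theorem}\label{T:real}
Let $d\geq3$, let $b$ be an odd integer that is sufficiently large in terms of $d$, and let $M=b^k$. Let $f$ be a trigonometric polynomial with $m$ terms and degree at most $M/20$, and let $m/M\leq\eta\leq1$. There exist a polytope $K\ni o$, given by $O(bm^2/\eta)$ halfspaces with $O(\log M)$-bit coefficients, and numbers $\de_0$ and $\lambda\geq M^{-28d}$, such that
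\begin{itemize}
\item[$(a)$] $|V_K(a)-\de_0-\lambda f(a)|\leq\lambda\eta$ for all $a\in[-1,1]^{d-1}$;
\item[$(b)$] $|D_K(o)-\de_0-\lambda\min f|\leq\lambda\eta$;
\item[$(c)$] $\lambda|K|$ and $(\frac12-\de_0)|K|$ are rationals of $O(\log M)$ bits.
\end{itemize}
If $\eta$ and the data in \eqref{E:trig} are rationals of $O(\log M)$ bits, then the halfspaces and the two numbers in $(c)$ can be computed in time $b\,(m\eta^{-1}\log M)^{O(1)}$.
\end{theorem}

We postpone its proof to Section~\ref{S:real} and first draw the consequences.

\begin{proof}[Proof of Theorem~\ref{T:count}]
Apply Theorem~\ref{T:real} with $\eta=1/2$ and
\[f(a)=-\sum_{j=1}^{d-1}\cos2\pi Pa_j,\qquad P=\lfloor M/20\rfloor.\]
The polytope has $O(b)$ facets, so we may take $b=\Omega(n)$. Let $\de=\de_0+\lambda(2-d)$.

Consider the cubes of side $1/P$ centered at the points of $P^{-1}\{0,\dots,P-1\}^{d-1}$. There are $P^{d-1}=\Omega(n^{\kappa_d})$ of them. We have $f=1-d$ at the center of each cube, and $f\geq3-d$ on its boundary. By $(a)$, $V_K<\de$ at the center and $V_K>\de$ on the boundary. Hence the minimum of $V_K$ over each cube is attained in its interior, and these minimizers lie in distinct bounded components of $\{V_K\leq\de\}$. The map $a\mapsto(-a,1)/\|(-a,1)\|$ is a homeomorphism onto an open hemisphere, so the result follows from Lemma~\ref{L:V}.
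\end{proof}

For Theorem~\ref{T:lower}, we must encode a formula with almost no loss in the degree. In the rest of this section, the constants in $O(\sqrt N)$ may also depend on $r$.

\begin{lemma}\label{L:SAT}
Fix $r$. Given an $r$-CNF formula in $N$ variables without repeated clauses, where $N$ is large, one can compute in time $2^{O(\sqrt N)}$ a trigonometric polynomial $f$ and rationals $c$ and $\eta\in(0,1]$ such that
\[
\min f\leq c\ \text{ if the formula is satisfiable,}\qquad \min f\geq c+5\eta\ \text{ otherwise.}
\]
The number of terms and $1/\eta$ are $2^{O(\sqrt N)}$, the degree is at most $2^{N/(d-1)+O(\sqrt N)}$, and all the data are rationals of $O(N)$ bits.
\end{lemma}

\begin{proof}
Let $\ell=\lceil\sqrt{N/(d-1)}\,\rceil$. By the prime number theorem, there are distinct primes $p_1,\dots,p_\ell$ between $2^\ell$ and $2^{\ell+1}$. They can be found by a sieve, and their product $P$ is at most $2^{N/(d-1)+O(\sqrt N)}$. For $x\in\Z^{d-1}$, take the lowest $\ell$ binary digits of each residue $x_j\bmod p_i$. This gives $(d-1)\ell^2\geq N$ bits, the first $N$ of which we read as a truth assignment. By the Chinese remainder theorem, every assignment occurs.

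A clause depends on $s\leq r$ distinct residues $x_{j_l}\bmod p_{i_l}$, $1\leq l\leq s$. The indicator that they take given values $c_1,\dots,c_s$ is
\[
\frac1{p_{i_1}\cdots p_{i_s}}\sum_{u}\cos\left(2\pi\sum_{l=1}^s\frac{u_l(x_{j_l}-c_l)}{p_{i_l}}\right),
\]
where $u$ runs over the integer vectors with $0\leq u_l<p_{i_l}$. Substitute $x=Pa$. The term with $u=o$ is a rational constant. Every other term has a nonzero integer frequency $\xi$ with $\|\xi\|_1\leq rP$. Now sum over all clauses, and over all values of the residues that violate them. We obtain a function $U(a)$, a sum of $m_0=2^{O(\sqrt N)}$ such terms, for which $U(x/P)$ is the number of clauses violated by $x\in\Z^{d-1}$.

Let $A=3r^2m_0^2$ and
\[f_0(a)=U(a)+A\sum_{j=1}^{d-1}(1-\cos2\pi Pa_j).\]
If the formula is satisfiable, then $\min f_0\leq0$. Suppose it is not. Write any $a$ as $(x+e)/P$, where $x\in\Z^{d-1}$ and $\|e\|_\infty\leq1/2$. Since $1-\cos2\pi t\geq8t^2$ for $|t|\leq1/2$,
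\[
f_0(a)\geq1-2\pi rm_0\|e\|_\infty+8A\|e\|_\infty^2\geq1-\frac{(2\pi rm_0)^2}{32A}\geq\frac12.
\]
Let $c_0$ be the constant term of $f_0$. It is a rational whose denominator divides $P^{d-1}$. We take $f=(f_0-c_0)/A$, $c=-c_0/A$, and $\eta=1/(10A)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{T:lower}]
We may assume that $\gamma\leq1$. Given an $r$-CNF formula, let $f$, $c$, and $\eta$ be as in Lemma~\ref{L:SAT}. Let $b$ be the least odd integer such that
\[M=b^k\geq\max\{20\deg f,\ 2^{N/(d-1)}\}.\]
For large $N$, we have $\eta\geq m/M$, and Theorem~\ref{T:real} produces a polytope $K$. Repeating a halfspace if necessary, we may assume that $K$ is given by $n$ halfspaces, where
\[b\leq n\leq2^{N/\kappa_d+O(\sqrt N)}.\]
Its coefficients have $O(\log n)$ bits. Since $M\leq n^{d/2}$,
\[\lambda\eta\geq M^{-28d-1}\geq n^{-15d^2}=\eps.\]
By Theorem~\ref{T:real}$(c)$ and Lemma~\ref{L:tri}, in time $n^{\kappa_d-1}N^{O(1)}$ we can compute a rational $\de$ of $O(\log n)$ bits within $\eps/4$ of $\de_0+\lambda(c+\frac52\eta)$. Theorem~\ref{T:real}$(b)$ then gives
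\[
D_K(o)<\de-\eps\ \text{ if the formula is satisfiable,}\qquad D_K(o)>\de+\eps\ \text{ otherwise.}
\]
As $D_K(o)\leq1/2$, any valid answer to the $\eps$-ADQ is within $\eps$ of $D_K(o)$. Thus an algorithm for either problem decides satisfiability. If it runs in time $O(n^{\kappa_d-\gamma})$, the total time is $2^{(1-\gamma/\kappa_d)N+O(\sqrt N)}$. This holds for every $r$, contrary to SETH.
\end{proof}

\begin{remark}
The reduction is deterministic, so the randomized form of SETH excludes randomized algorithms. Also, replacing $c$ by $c+j/A$ tests whether some assignment violates at most $j$ clauses. A faster depth algorithm would therefore solve Max-$r$-SAT in the same time.
\end{remark}

\section{A polytope with prescribed cap volumes}\label{S:real}
This section proves Theorem~\ref{T:real}. Since $b$ is large, any constant depending on $d$ may be bounded by $M$.

We first describe the bent facets. A \emph{patch} consists of
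\begin{itemize}
\item a compact convex polytope $F\subset\R^{d-2}\times\R$, whose points are written as $v=(w,t)$, and a point $v^0$ such that $\mathbb B(v^0,1/2)\subset F\subset\mathbb B(o,M^3)$;
\item two functions $g^+,g^-$ on $\R^{d-1}$, each a maximum of finitely many affine functions, such that $g=g^+-g^-$ satisfies $\int_Fg=0$.
\end{itemize}
The \emph{size} of the patch is the number of these affine functions plus the number of facets of $F$. Let
\[h(v)=\min\{c\geq0:v-v^0\in c(F-v^0)\}-1.\]
This is a maximum of affine functions, one for each facet of $F$. We have $F=\{h\leq0\}$ and
\begin{equation}\label{E:gauge}
\frac{\|v-v^0\|}{2M^3}\leq h(v)+1\leq2\|v-v^0\|.
\end{equation}
The patch has \emph{height} at most $G$ if $|g^\pm|\leq G(2+h)$ everywhere. Its \emph{profile} is
\[
W(s,\beta)=\int_{F\cap\{t\leq s+\ip\beta w\}}g=\frac12\int_Fg(w,t)\sgn(s+\ip\beta w-t)\,dw\,dt,
\]
where $s\in\R$ and $\beta\in\R^{d-2}$. The next lemma gives a patch with many more oscillations than its size.

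\begin{lemma}\label{L:wave}
Let $\phi(s)=\alpha\cos2\pi(s+\vartheta)$ with $|\alpha|\leq1$, and let $p$ be an integer with $2k+1\leq p=O(M)$. There is a patch of size $O(bp)$ and height at most $M^{d+6}$ such that $|W|\leq M^{4d-3}$ everywhere, and
\begin{equation}\label{E:wave}
|W(s,\beta)-\phi(s)|=O\left(\frac1p+pM^2\|\beta\|\right)\qquad\text{for }|s|\leq\frac M4,\ \ \|\beta\|\leq\frac1{2b}.
\end{equation}
Its data are rationals of $O(\log M)$ bits. They can be computed in time $bp(\log M)^{O(1)}$ if $\alpha$ and $\vartheta$ are such rationals.
\end{lemma}

We prove this at the end of the section. A second, much simpler, patch will keep the optimal hyperplane in the range where \eqref{E:wave} applies. Fix a $C^1$ piecewise quadratic function $\chi:\R\to[0,1]$, with rational data, that equals $1$ on $[-2,2]$ and vanishes outside $[-3,3]$. The \emph{plateau patch} has $F=[0,1]^{d-2}\times[-3,3]$ and $g(w,t)=\chi'(t)$. To define $g^\pm$, write $\chi'$ as a linear combination of functions $\max\{t-c,0\}$, and separate the positive coefficients from the negative ones. This patch has size and height $O(1)$, and its profile is
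\begin{equation}\label{E:plateau}
W(s,\beta)=\int_{[0,1]^{d-2}}\chi(s+\ip\beta w)\,dw\in[0,1].
\end{equation}

\subsection{The construction}
Let $f$ be as in \eqref{E:trig}, and let $p=\lceil C_0m/\eta\rceil=O(M)$, where $C_0$ is a large constant depending on $d$. We use $m'=m+d-1$ weighted patches, whose data carry the subscript $i$.
\begin{itemize}
\item For $i\leq m$, take the patch of Lemma~\ref{L:wave} for $\phi_i(s)=-\alpha_i\cos2\pi(s+\vartheta_i)$, with weight $\Lambda_i=1$.
\item For $i=m+j$, where $1\leq j\leq d-1$, take the plateau patch with weight $\Lambda_i=\Lambda=M^{4d}$, and let $\xi_i$ be the $j$-th coordinate vector.
\end{itemize}
Let $z_i$, $\omega_i$, and $O_i$ be given by Lemma~\ref{L:dir}. Set
\[
G=M^{5d},\qquad\sigma=M^{-14},\qquad\theta=M^{-25},\qquad\zeta=M^{-8d},\qquad\tau=\frac{\theta\zeta}{3G}.
\]
The bounds on the heights give
\begin{equation}\label{E:height}
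\tau\omega_i\Lambda_i|g_i^\pm|\leq\tau G(2+h_i)=\tfrac13\theta\zeta(2+h_i).
\end{equation}
For each $i$, introduce linear coordinates $(r_i,v_i)$ on $\R^d$ by
\[r_i(x)=\ip{z_i}y,\qquad v_i(x)=(\sigma^{-1}O_iy,\ \omega_ix_d),\]
and define
\[
\pi_i^\pm=\max\{\tau\omega_i\Lambda_ig_i^\pm,\ \theta h_i\},\qquad E_i^\pm=\{x:r_i(x)+\pi_i^\pm(v_i(x))<1\}.
\]
With $C=(-2,2)^{d-1}\times(-4M^3,4M^3)$, our polytope is
\[
K=C\cap\bigcap_{i=1}^{m'}\big(E_i^-\cap(-E_i^+)\big).
\]
Each $\pi_i^\pm$ is a maximum of $O(bp)$ affine functions. Hence $K$ is given by $O(mbp)=O(bm^2/\eta)$ halfspaces. Their coefficients have $O(\log M)$ bits and can be computed in the stated time.

\subsection{Analysis: the patches do not interfere}
Since $h_i\geq-1$, \eqref{E:height} yields
\begin{equation}\label{E:roof}
\begin{cases}
\pi_i^\pm=\theta h_i,&\text{where }h_i\geq\zeta,\\
\pi_i^\pm=\tau\omega_i\Lambda_ig_i^\pm,&\text{where }h_i\leq-\zeta,\\
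|\pi_i^\pm|\leq\theta\zeta=3\tau G,&\text{where }h_i\leq\zeta.
\end{cases}
\end{equation}
For $x\in C$, we have $\|v_i(x)\|=O(M^{14})$. So, by \eqref{E:gauge} and \eqref{E:roof},
\begin{equation}\label{E:small}
|\pi_i^\pm(v_i(x))|=O(M^{-11})\qquad\text{for all }x\in C\text{ and all }i.
\end{equation}
In particular, $o\in K$.

Let $x$ belong to exactly one of $E_i^+$ and $E_i^-$. By \eqref{E:roof}, $h_i(v_i(x))<\zeta$, and therefore
\begin{equation}\label{E:support}
\|v_i(x)\|\leq3M^3,\qquad|r_i(x)-1|\leq\zeta.
\end{equation}
It follows that $|x_d|\leq3M^3$ and $\|y-z_i\|\leq\zeta+3M^3\sigma=O(M^{-11})$, so $x\in C$. If $z$ is any of the vectors $\pm z_j$ other than $z_i$, then Lemma~\ref{L:dir}$(b)$ gives
\[\ip zy\leq1-\tfrac12M^{-10}+O(M^{-11}).\]
By \eqref{E:small}, $x$ thus lies in both sets $E_j^\pm$ for every $j\neq i$, and in both sets $-E_j^\pm$ for every $j$.

Now $-K$ is obtained from $K$ by exchanging $E_i^+$ and $E_i^-$ for all $i$. We have just shown that a point affected by one of these exchanges satisfies all the remaining constraints of both polytopes. Hence
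\begin{equation}\label{E:odd}
\one_K(x)-\one_K(-x)=\sum_{i=1}^{m'}\big(u_i(x)-u_i(-x)\big),\qquad\text{where }u_i=\one_{E_i^-}-\one_{E_i^+}.
\end{equation}

\subsection{Analysis: the cap volumes}
Fix $a\in\R^{d-1}$. Integrating \eqref{E:odd} against the odd function $\sgn(\ip ay-x_d)$ gives
\[
(1-2V_K(a))|K|=\sum_iJ_i,\qquad J_i=\int u_i(x)\sgn(\ip ay-x_d)\,dx.
\]
Let $s_i=\omega_i\ip{z_i}a$ and $\beta_i=\sigma\omega_iO_ia$. In the coordinates $r=r_i$ and $v=(w,t)=v_i$,
\[
J_i=\frac{\sigma^{d-2}}{\omega_i}\int_{\{h_i<\zeta\}}\int_{1-\pi_i^+(v)}^{1-\pi_i^-(v)}\sgn(rs_i+\ip{\beta_i}w-t)\,dr\,dv,
\]
where the inner integral is oriented. We make two changes to this expression.

First, we replace $r$ by $1$ in the integrand. By \eqref{E:support}, this affects only those $v$ with $\|v\|\leq3M^3$ that lie in the slab
\[|s_i+\ip{\beta_i}w-t|\leq\zeta|s_i|.\]
If there is such a $v$, then $|s_i|\leq6M^3\|(\beta_i,-1)\|$. The slab then has width at most $12\zeta M^3$, whatever the value of $a$. After this change, the inner integral equals $(\pi_i^+-\pi_i^-)\sgn(s_i+\ip{\beta_i}w-t)$.

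Second, we replace $\pi_i^+-\pi_i^-$ by $\tau\omega_i\Lambda_ig_i\one_{F_i}$. By \eqref{E:roof}, this affects only the shell $\{|h_i|<\zeta\}$, whose volume is $O(\zeta|F_i|)$.

Each change alters the inner integral by $O(\tau G)$ on a set of volume $O(\zeta M^{3d-3})$. Since $G\zeta M^{3d-3}=M^{-3}$,
\[J_i=2\tau\sigma^{d-2}\big(\Lambda_iW_i(s_i,\beta_i)+O(M^{-3})\big).\]
Define
\[
\lambda=\frac{\tau\sigma^{d-2}}{|K|},\qquad\de_0=\frac12-(d-1)\Lambda\lambda,\qquad Z(a)=\frac{\frac12-V_K(a)}\lambda.
\]
Then $(c)$ holds. As $\tau\sigma^{d-2}=\frac13M^{3-27d}$ and $|K|=O(M^3)$, we also have $\lambda\geq M^{-28d}$. Since $m\leq\eta M$, we obtain, uniformly in $a\in\R^{d-1}$,
\begin{equation}\label{E:Z}
Z(a)=\sum_{i\leq m}W_i(s_i,\beta_i)+\Lambda\sum_{i>m}W_i(s_i,\beta_i)+O(\eta M^{-2}).
\end{equation}

Consider the first sum. If $\|a\|_\infty\leq4$ and $i\leq m$, then $s_i=\ip{\xi_i}a+O(M^{-2})$, so $|s_i|\leq M/4$. Also, $\|\beta_i\|=O(M^{-13})$. By \eqref{E:wave}, the first sum equals $-f(a)+O(m/p+m/M^2)$. For a suitable $C_0$, this is within $\eta/2$ of $-f(a)$. For arbitrary $a$, the first sum is at most $M^{4d-2}$ in absolute value.

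Next, let $i=m+j$. For $w\in[0,1]^{d-2}$, we have $s_i+\ip{\beta_i}w=a_j+O(M^{-2}\|a\|)$. By \eqref{E:plateau}, $W_i(s_i,\beta_i)$ always lies in $[0,1]$, equals $1$ if $\|a\|_\infty\leq1$, and equals $0$ if $|a_j|=\|a\|_\infty>4$. Thus \eqref{E:Z} gives
\[
\begin{cases}
|Z(a)-(d-1)\Lambda+f(a)|\leq\eta,&\text{if }\|a\|_\infty\leq1,\\
-m-1\leq Z(a)\leq(d-1)\Lambda-\min f+\eta,&\text{if }\|a\|_\infty\leq4,\\
|Z(a)|\leq(d-2)\Lambda+M^{4d-2}+1\leq(d-1)\Lambda,&\text{if }\|a\|_\infty>4.
\end{cases}
\]
The first line is $(a)$. The minimum of $f$ is nonpositive and is attained in $[-1,1]^{d-1}$, so $\sup|Z|$ is within $\eta$ of $(d-1)\Lambda-\min f$. By Lemma~\ref{L:V}, this is $(b)$. To finish the proof of Theorem~\ref{T:real}, it remains to construct the oscillating patch.

\subsection{Proof of Lemma~\ref{L:wave}}
\emph{One period.} Let $\mathcal B$ be the convolution of $2k+1$ copies of $\one_{[0,1]}$, a cardinal B-spline. It is nonnegative and supported in $[0,2k+1]$, and its integer translates sum to $1$. Its derivative $\mathcal B^{(2k-1)}$ is continuous and piecewise linear, with integer knots and slopes. For $0\leq l<p$, choose $c_l\in p^{-1}\Z\cap[-1,1]$ within $1/p$ of $\phi(l/p)$, and let
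\[\psi(s)=\sum_{l=0}^{p-1}c_l\,\mathcal B(ps-l).\]
Then $\psi$ is supported in $[0,2]$, and
\begin{equation}\label{E:period}
\sum_{i\in\Z}\psi(s-i)=\sum_{l\in\Z}c_{l\bmod p}\,\mathcal B(ps-l)=\phi(s)+O(1/p),
\end{equation}
because the middle sum averages coefficients for which $|s-l/p|\leq(2k+1)/p$.

\smallskip\noindent\emph{The digits.} For $1\leq j\leq k$, let $\mu_j=\sum_{|i|<b/2}[ib^{j-1}]$, where $i$ runs over integers. Since $b$ is odd, uniqueness of balanced base-$b$ expansions gives
\begin{equation}\label{E:digits}
\mu_1*\dots*\mu_k=\sum_{|i|<M/2}[i].
\end{equation}
The first digit is carried by $\Psi=\psi*\mu_1$. This function is supported in $[-b,b]$, is bounded by $1$, and is $O(p)$-Lipschitz. Each other digit is carried by a polygon. For $2\leq j\leq k$, let $R_j=3^jM$ and
\[
\rho_j(t)=\frac12\sum_{|i|<b/2}\big(R_j-|t-ib^{j-1}|\big)\qquad\text{for }|t|\leq R_j.
\]
This function is concave, vanishes at $\pm R_j$, and has slopes in $[-b/2,b/2]$. So
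\[Q_j=\{(t,t'):|t|\leq R_j,\ 0\leq t'\leq\rho_j(t)\}\]
is a convex polygon with $b+2$ sides and diameter $O(bM)$. Extending $\rho_j$ by zero, we have, as distributions,
\begin{equation}\label{E:second}
-\rho_j''=\mu_j-\tfrac b2\big([R_j]+[-R_j]\big).
\end{equation}

\smallskip\noindent\emph{The patch.} Name the $d-2$ coordinates of $w$ as $t_2,t_2',\dots,t_k,t_k'$, followed by $t_0$ if $d$ is odd. Put $t_1=t-t_2-\dots-t_k$, and define
\[
F=\{|t_1|\leq b,\ \ (t_j,t_j')\in Q_j\text{ for }2\leq j\leq k,\ \ 0\leq t_0\leq1\},\qquad g=(-1)^{k-1}\Psi^{(2k-1)}(t_1),
\]
omitting $t_0$ if $d$ is even. Let $v^0$ have $t_0$ and all $t_j'$ equal to $1/2$, and its other coordinates zero. Then $F$ has $O(b)$ facets and $\mathbb B(v^0,1/2)\subset F\subset\mathbb B(o,M^3)$. Integrating first in $t_1$ shows that $\int_Fg=0$.

The function $g$ is a linear combination of $O(bp)$ functions $\max\{t_1-c,0\}$, with $c\in p^{-1}\Z\cap[-b,b]$ and integer coefficients of size $O(p^{2k})$. We obtain $g^\pm$ by separating the coefficients according to sign. Each of $g^\pm$ is a convex function of the single variable $t_1$, with $O(bp)$ linear pieces. This gives the claims on size, bit length, and running time. By \eqref{E:gauge}, the height is $O(bp^{2k+1}M^3)\leq M^{d+6}$. Moreover,
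\[|W|\leq|F|\sup|g|=O(M^{3d-3}p^{2k-1})\leq M^{4d-3}.\]

\smallskip\noindent\emph{The profile for $\beta=o$.} Integrate in $t_1$ and then in the variables $t_j'$. Moving two derivatives onto each $\rho_j$, we get
\[
W(\cdot,o)=(-1)^{k-1}\Psi^{(2k-2)}*\rho_2*\dots*\rho_k=\Psi*(-\rho_2'')*\dots*(-\rho_k'').
\]
Expand this using \eqref{E:second}. A nonempty signed sum of distinct $R_j$ has absolute value at least $9M$. So any term containing one of the masses $[\pm R_j]$ is a translate, by at least $9M$, of a function supported in $[-M,M]$. Such terms vanish on $[-M/4,M/4]$. By \eqref{E:digits}, the remaining term is $\sum_{|i|<M/2}\psi(s-i)$, which agrees with the sum in \eqref{E:period} for $|s|\leq M/4$. This proves \eqref{E:wave} for $\beta=o$.

\smallskip\noindent\emph{The profile for small $\beta$.} Let $\|\beta\|\leq1/(2b)$, and name its coordinates $\beta_j,\beta_j',\beta_0$ to match those of $w$. The map
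\[
(t_j,t_j')\mapsto\big((1-\beta_j)t_j-\beta_j't_j',\ \ t_j'/(1-\beta_j)\big)
\]
preserves area and the horizontal axis. It sends the direction $(1,c)$ of an upper edge of $Q_j$ to $(1-\beta_j-\beta_j'c,\ c/(1-\beta_j))$, whose first coordinate is at least $1/2$. Thus the image of $Q_j$ is the region under the graph of a continuous piecewise linear function $\tilde\rho_j$. Its knots differ from those of $\rho_j$ by $O(bM\|\beta\|)$, and its slopes differ by $O(b^2\|\beta\|)$. The previous computation now gives
\[W(\cdot,\beta)=\Psi*(-\tilde\rho_2'')*\dots*(-\tilde\rho_k'')*\mu_0,\]
where $\mu_0$ is the distribution of $-\beta_0t_0$ for $t_0$ uniform in $[0,1]$, and $\mu_0=[0]$ if $d$ is even.

Each of the measures $\rho_j''$ and $\tilde\rho_j''$ has $b+2$ atoms and total variation $O(b)$. Since $\Psi$ is bounded by $1$ and is $O(p)$-Lipschitz,
\[
\|\Psi*(\tilde\rho_j''-\rho_j'')\|_\infty=O\big(b^3\|\beta\|+pb^2M\|\beta\|\big)=O(pb^2M\|\beta\|),\qquad\|\Psi*\mu_0-\Psi\|_\infty=O(p\|\beta\|).
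\]
Replacing the factors one at a time, we conclude that
\[
\|W(\cdot,\beta)-W(\cdot,o)\|_\infty=O\big(b^{k-2}\cdot pb^2M\|\beta\|+b^{k-1}p\|\beta\|\big)=O(pM^2\|\beta\|).
\]
This proves \eqref{E:wave}.\qed

\section{An algorithm with the matching exponent}\label{S:upper}
We show how to compute $D_K(q)$ with additive error $2^{-\ell}$ in time $n^{\kappa_d}B^{O(1)}$, where $B=L+\ell+\lceil\log_2n\rceil$. This implies Theorem~\ref{T:upper}. Indeed, take $2^{-\ell}\leq\eps^2/2$, and return $\eps$ if the estimate is at most $\eps+\eps^2/2$, and the estimate itself otherwise. In the first case, $(1-\eps)D_K(q)\leq\eps$. In the second, $D_K(q)>\eps$ and the relative error is at most $\eps/2$. Either way, the answer is valid.

If $q\notin K$, the depth is $0$. Otherwise, translate $q$ to $o$, and let $\mathcal T$ be the triangulation of Lemma~\ref{L:tri}. It has $N=O(n^k)$ simplices, and its vertices are nonzero and have $O(B)$ bits. We must minimize
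\[
V(u)=\sum_{\Delta\in\mathcal T}\frac{|\Delta|}{|K|}\Phi_\Delta(u),\qquad\Phi_\Delta(u)=\frac{|\{x\in\Delta:\ip ux\geq0\}|}{|\Delta|},
\]
over the boundary of $[-1,1]^d$. We treat each facet $U$ of this cube separately.

Suppose that $\ip uv\neq0$ for all vertices $v$ of $\Delta$. The vertices of the cap of $\Delta$ are the $v$ with $\ip uv>0$, together with the points $v+t_{vv'}(v'-v)$, where
\begin{equation}\label{E:t}
t_{vv'}=\frac{\ip uv}{\ip u{v-v'}}\in(0,1),\qquad\ip uv>0>\ip u{v'}.
\end{equation}
The signs of the $\ip uv$ determine the face lattice of the cap, and hence a triangulation of it. Summing determinants in barycentric coordinates shows that $\Phi_\Delta(u)$ is a polynomial in the $t_{vv'}$. This polynomial depends only on $d$ and on the signs.

\subsection{The cells and their polynomials}
Let $S=C_1B$, where $C_1$ is a large integer depending on $d$. Each $\Delta\in\mathcal T$ \emph{owns} the hyperplanes
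\[
\ip uv=0\qquad\text{and}\qquad\ip u{v-v'}=2^s\quad(s\in\Z,\ |s|\leq S),
\]
where $v\neq v'$ run over its vertices. We regard these as hyperplanes of the $(d-1)$-dimensional affine hull of $U$, and ignore an equation whose left-hand side is constant there. Together with the hyperplanes bounding $U$, they number $H=O(NS)$, counted with multiplicity. They divide $U$ into open cells. Call a cell \emph{bad for $\Delta$} if $|\ip u{v-v'}|\leq2^{-S}$ on it for some edge $vv'$ of $\Delta$. Call it \emph{good} if it is bad for no simplex.

For large $C_1$, the good cells suffice. To see this, note that $K\subset\mathbb B(o,2^{O(B)})$ and $|K|\geq2^{-O(B)}$, so $V$ is $2^{O(B)}$-Lipschitz on $U$. Hence the set of $u\in U$ with
\begin{equation}\label{E:near}
V(u)\leq\min_UV+2^{-\ell-2}
\end{equation}
has $(d-1)$-volume at least $2^{-O(B)}$. On $U$, each function $\ip u{v-v'}$ either is a constant of absolute value at least $2^{-O(B)}$, or has gradient of norm at least $2^{-O(B)}$. The bad cells therefore have total volume at most $2^{O(B)-S}$. These implied constants do not depend on $C_1$, so some point of a good cell satisfies \eqref{E:near}.

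On a cell that is not bad for $\Delta$, each denominator in \eqref{E:t} stays in one interval $[2^{s-1},2^s]$ with $|s|\leq S$. There, the geometric series
\[
t_{vv'}=2^{-s}\ip uv\sum_{i\geq0}\big(1-2^{-s}\ip u{v-v'}\big)^i
\]
can be cut off after $S$ terms, with error at most $2^{-S}$. Substitute these truncations into $\Phi_\Delta$, multiply by an approximation of $|\Delta|/|K|$ with error at most $2^{-S}$, and round the coefficients to multiples of $2^{-2S}$. We obtain, in time $B^{O(1)}$, a polynomial $P_\Delta$ of degree $O(S)$ with $O(S^2)$-bit coefficients. On the cell, it is within $O(2^{-S})$ of $|\Delta|\Phi_\Delta/|K|$. If the cell is bad for $\Delta$, set $P_\Delta=0$.

In both cases, $P_\Delta$ depends only on the position of the cell relative to the hyperplanes owned by $\Delta$. The sum $P=\sum_\Delta P_\Delta$ also has degree $O(S)$ and $O(S^2)$-bit coefficients. On the closure of a good cell,
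\begin{equation}\label{E:approx}
|P-V|=O(N2^{-S})\leq2^{-\ell-2}.
\end{equation}

\subsection{The algorithm and its analysis}
\begin{itemize}
\item[(i)] Construct the arrangement of the distinct hyperplanes, with the incidences among its faces, and list the owners of each hyperplane.
\item[(ii)] Visit the cells in $U$ by a depth-first search across their common walls. Maintain $P$ and the number of simplices for which the current cell is bad.
\item[(iii)] Triangulate the closure of each good cell without new vertices. Find the minimum of $P$ on each simplex with error at most $2^{-\ell-2}$.
\item[(iv)] Report the least value found over all $2d$ facets $U$.
\end{itemize}
By \eqref{E:near} and \eqref{E:approx}, the output is within $3\cdot2^{-\ell-2}$ of $D_K(q)$.

Step (i) takes $O(H^{d-1}+H\log H)$ arithmetic operations on $O(S)$-bit numbers \cite{EOS,ESS}. In step (ii), crossing a wall changes $P_\Delta$ only for the owners of its hyperplane, at a cost of $B^{O(1)}$ per owner. One hyperplane may have many owners. However, it contains only $O(H^{d-2})$ walls, and each wall is crossed at most twice. Summing over the hyperplanes with multiplicity gives a cost of $H^{d-1}B^{O(1)}$.

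In step (iii), we use the bottom-vertex triangulation described in the appendix. It has at most one simplex for each maximal chain of faces of the cell. Such a chain is determined by an ordered list of $d-1$ hyperplanes, which successively cut out the affine hulls of its faces, and by $d-1$ choices of side. So there are at most $(2H)^{d-1}$ simplices over all the cells. On each simplex, bisection and Lemma~\ref{L:Re} approximate the minimum of $P$ in time $B^{O(1)}$.

Including the construction of $\mathcal T$, the total time is $(n^\nu+H^{d-1})B^{O(1)}=n^{\kappa_d}B^{O(1)}$. This proves Theorem~\ref{T:upper}.\qed

\section*{Appendix: Deferred Proofs and Remarks}

\begin{proof}[Proof of Lemma~\ref{L:V}]
The two caps cut off by $\{x_d=\ip ay\}$ have relative volumes $V_K(a)$ and $1-V_K(a)$. These hyperplanes are dense among those through $o$, and cap volumes vary continuously. This gives the first claim.

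For the second, write $|K|V_K(a)$ as the integral over $y$ of the length of $\{t\geq\ip ay:(y,t)\in K\}$. The integrand is Lipschitz in $a$. It is differentiable at $a$ unless $(y,\ip ay)$ lies on the boundary of $K$, and such $y$ form a null set because $o\in K$. By dominated convergence,
\[
|K|\,\nabla V_K(a)=-\int_{\{y\,:\,(y,\ip ay)\in K\}}y\,dy.
\]
This vanishes exactly when $o$ is the centroid of the section.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{L:tri}]
The \emph{bottom-vertex triangulation} of a compact polytope is defined recursively: triangulate the facets that do not contain its lexicographically least vertex, and take cones from that vertex. As a consequence of the upper bound theorem \cite{Mc}, it has $O(n^k)$ simplices when the polytope has at most $n$ facets; see \cite{Cl}. It can be read off from the face lattice.

For $d\leq3$, the face lattice is found with $O(n\log n)$ arithmetic operations \cite{PM}. For $d\geq4$, we find the vertices by testing all $d$-tuples of bounding hyperplanes, with $O(n^{d+1})$ operations. We represent each of the $O(n^k)$ faces by its list of $O(n^k)$ vertices. The facets of a face are those of its $n$ intersections with the bounding hyperplanes that have dimension one less. Finding all of them takes $O(n^{2k+1}\log n)$ operations, and $2k+1\leq d+1$.

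By Cramer's rule, the vertices and the volumes of the simplices are rationals of $O(L)$ bits. Rounding these volumes to $O(L+\ell)$ binary places and adding them gives $|K|$ to the required accuracy.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{L:dir}]
By rounding stereographic coordinates, any unit vector can be approximated within $M^{-6}$ by a rational unit vector of $O(\log M)$ bits. We choose the $z_i$ in order. Since $d-1\geq2$, there is a great circle through $\xi_i/\|\xi_i\|$. Starting at this point, mark $2m'$ points on the circle, spaced $3M^{-5}$ apart, and approximate them as above. The resulting candidates are more than $2M^{-5}$ apart, and all are within $O(M^{-4})$ of $\xi_i/\|\xi_i\|$.

Each of the fewer than $2m'$ vectors $\pm z_j$ with $j<i$ is within $M^{-5}$ of at most one candidate. So some candidate $z_i$ is compatible with $(b)$. Any rational $\omega_i$ of $O(\log M)$ bits between $\|\xi_i\|$ and $\|\xi_i\|+M^{-3}$ then satisfies $(a)$. For $(c)$, take the reflection that exchanges $z_i$ with the first coordinate vector, or the identity if they coincide. Its matrix is rational and orthogonal, with first row $z_i$. The remaining rows form $O_i$.
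\end{proof}

\noindent\emph{On the exact problem.} We record the cost of the chamber method of \cite{BDM1}, in the notation of Section~\ref{S:upper}. The hyperplanes $\ip uv=0$ divide $\R^d$ into $O(N^{d-1})$ open cones. By continuity, $q\notin K_\de$ if and only if $V(u)<\de$ at some point of one of these cones. On each cone, clearing the denominators in \eqref{E:t} turns this into a polynomial inequality of degree $O(N)$, whose coefficients have $N^{O(d)}L^{O(1)}$ bits. By Lemma~\ref{L:Re}, membership in $K_\de$ can be decided exactly in time $N^{O(d)}L^{O(1)}=n^{O(d^2)}L^{O(1)}$. We do not know whether the exponent $\kappa_d$ can be attained for this problem.
\end{document}
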